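\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On Blocklength-Independent Strong Converse Bounds \protect\\ for Channels of Zero Private Capacity}
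\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take any finite-dimensional quantum channel of zero private capacity, and let its input $A$ undergo depolarizing noise of strength $\kappa>0$. We prove that any number of uses of the resulting channel yields at most $\frac{16}{\kappa}\ln(5|A|)\log\frac{1}{1-\epsilon^2}$ secret bits or ebits, for every joint error $\epsilon<1$. Such a bound therefore holds for almost every anti-degradable channel, and for some channels that are not anti-degradable. It cannot hold for all anti-degradable channels: for erasure probability $\frac12<p<1$ and large error, the optimal number of bits from $n$ uses of the erasure channel is $\Theta(\log n)$. With separate error $\epsilon$ and privacy $\delta$ satisfying $\epsilon^2+\delta^2<1$, no added noise is needed, and the number of messages is bounded for every channel of zero private capacity. In that setting we also extend the bound of Baghali Khanian and Hirche, with its optimal constant, to the larger class of channels whose environment dominates the receiver in Fisher information at every blocklength.
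\end{abstract}

\maketitle

\section{Introduction}

The private capacity of a quantum channel counts the bits per use that reach the receiver and stay hidden from the environment, and the quantum capacity counts the qubits per use that arrive intact \cite{Devetak,CWY}. Both refer to errors that vanish as the number $n$ of uses grows. A strong converse says that tolerating a large error does not raise the rate. If the capacity is zero, this means that $o(n)$ bits can be sent. One may then ask for much more, namely a bound on the \emph{total} number of bits that does not depend on $n$.

Morgan and Winter proved a ``pretty strong'' converse for degradable channels \cite{MW}. For anti-degradable channels, Baghali Khanian and Hirche \cite{BKH} showed that a private code with error $\epsilon=\sin\alpha$ and privacy $\delta=\sin\beta$ has at most
\begin{align}\label{eq:BKH}
 M\leq \frac{1}{\cos^2(\alpha+\beta)}
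\end{align}
messages for every $n$, provided that $\epsilon^2+\delta^2<1$.\footnote{The condition appears in \cite{BKH} as $\sin(\alpha+\beta)<1$. The proof there uses $\alpha+\beta<\frac{\pi}{2}$, which is $\epsilon^2+\delta^2<1$. The remark in Section~\ref{sec:separate} shows that this reading is necessary.} They also bounded the size of quantum codes with error below $1/\sqrt2$. When $\epsilon^2+\delta^2>1$, the two separate conditions can be met without sending anything in secret. Large errors are therefore treated with the \emph{joint} error, the distance of the final state from an ideal secret key. In those terms, Eq.~\eqref{eq:BKH} too stops at the error $1/\sqrt2$. Bounds from $k$-extendibility \cite{KDWW,SHPW} likewise stop at an error below $1$ for each fixed $k$.

The whole error range was reached recently. Kondra et al.\ \cite{Kondra} and Wilde \cite{Wilde} proved exponential strong converses for the quantum and the private capacity, respectively, of degradable and anti-degradable channels. General channels were settled in \cite{CT,BT,CHT}. In particular, Cheng, Hirche and Tomamichel \cite{CHT} show that $\log M\le n\cP_a+\frac{a}{a-1}\log\frac1{1-\epsilon^2}$ at joint error $\epsilon$, where the regularized R\'enyi quantity $\cP_a$ tends to the private capacity as $a\searrow1$. At zero capacity this gives $\log M=o(n)$, and it does not decide whether $M$ is bounded.

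Our main result combines independence of $n$ with the whole error range. Let $\cN_0$ be \emph{any} finite-dimensional channel of zero private capacity, and let $\cN$ be $\cN_0$ preceded by depolarizing noise of strength $\kappa>0$ on its input $A$. We prove that
\begin{align}\label{eq:intro}
 \log M\leq \frac{16\ln(5|A|)}{\kappa}\,\log\frac1{1-\epsilon^2}
\end{align}
for all $n$ and all joint errors $\epsilon<1$, for private as well as quantum codes. Every interior point of the set of channels of zero private capacity has this form. This covers almost every anti-degradable channel, and by an example of Zhu and Wang \cite{ZW} the bound also applies beyond anti-degradability. For small $\kappa$ and large prime $|A|$, the prefactor is optimal up to a universal constant. The noise cannot simply be omitted, since over anti-degradable erasure channels $M$ is unbounded at large error. We determine the order of $\log M$ there for erasure probabilities above $\frac12$.

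We then return to separate error and privacy. In the region $\epsilon^2+\delta^2<1$ we bound $M$ for every channel of zero private capacity. We obtain Eq.~\eqref{eq:BKH} itself whenever the environment dominates the receiver in Fisher information at all blocklengths. Such comparisons were used in \cite{ZW,Hirche} to prove that the private capacity vanishes, and Ref.~\cite{Hirche} derives from them a reliability--secrecy inequality in trace distance for decoding errors up to $\frac12$.

The proof of Eq.~\eqref{eq:intro} starts, as in \cite{Kondra,Wilde}, from the small overlap of two tests placed on different outputs. Those works exploit it through signed averages and polynomial approximation. We instead make the overlap a bounded holomorphic function of two parameters that describe how the outputs are coupled. Here we were guided by Friedgut's spectral method for intersecting families \cite{Friedgut}. The new ingredient is that depolarizing noise makes a whole real surface of these couplings physical, through a variant of Werner's cloning map \cite{Werner}. This is what removes the dependence on $n$.

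\bigskip
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:defs} describes the codes. The main theorem is proved in Section~\ref{sec:private}. Section~\ref{sec:separate} treats separate error and privacy, and Section~\ref{sec:quantum} treats quantum codes and optimality. Section~\ref{sec:discussion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

All systems are finite dimensional. We write $|A|$ for the dimension of $A$ and $\cL(A)$ for its operators, and channel inputs have $|A|\geq2$. The logarithm $\log$ is binary. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance $P=\sqrt{1-F^2}$.

A channel $\cN:A\to B$ has an adjoint $\cN^\dg$ and a complementary channel $\cN^c:A\to E$. It is anti-degradable if it can be obtained from $\cN^c$ by post-processing. We recall that the completely bounded norm $\|\cdot\|_{\rm cb}$ is multiplicative under tensor products, and equals $\|\cT(\1)\|$ for a completely positive map $\cT$. If $\mathbb F$ is the swap on $A\ox A$, then
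\begin{align}\label{eq:swap}
 \Tr_2[(x\ox y)\mathbb F]=xy,\qquad \Tr_2[\mathbb F(x\ox y)]=yx .
\end{align}

Let $\rho$ be a state and let $\Delta$ be traceless, Hermitian and supported in the support of $\rho$. The Fisher information of the pair is
\begin{align}\label{eq:J}
 J(\rho,\Delta):=\max_{L=L^\dg}\ \big(2\Tr\Delta L-\Tr\rho L^2\big).
\end{align}
It equals $\Tr\Delta L$ whenever $L$ is Hermitian and $2\Delta=L\rho+\rho L$. It does not increase under channels, it averages over classically flagged mixtures, and it equals $\sum_k\Delta_{kk}^2/\rho_{kk}$ for diagonal arguments \cite{BC,Petz}.

We will need the following instance of the two-constants theorem of complex analysis.

\begin{lemma}\label{lem:two}
Let $0<\kappa\le1$ and $0<\mu\le\frac12$. Put $R=1+\frac\kappa2$ and $s=\frac{\kappa\mu}{4}$, and let $1\le u_0\le1+s^2$. Let $g$ be holomorphic near $\Omega=\{u\in\mathbb C:|u|\le R,\ |u-u_0|\ge s\}$. If $|g|\le1$ on $|u|=R$, and $|g|\le\eta$ on $|u-u_0|=s$ for some $0<\eta\le1$, then
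\begin{align*}
 |g(0)|\le\eta^{\,3\kappa/(8\ln(5/\mu))}.
\end{align*}
\end{lemma}

\begin{proof}
Since $s\le\kappa/8$, the small disc lies inside the large one and does not contain $0$. The function $b(u)=R(u-u_0)/(R^2-u_0u)$ has no zero or pole in $\Omega$ and has modulus $1$ on the outer circle. On the inner circle, using $R-1/R\le\kappa$,
\begin{align*}
 |b(u)|\ge\frac{Rs}{R^2-1+Rs}\ge\frac{s}{\kappa+s}\ge\frac\mu5 .
\end{align*}
Hence the subharmonic function $\ln|g|+\frac{\ln(1/\eta)}{\ln(5/\mu)}\ln\frac1{|b|}$ is at most $0$ on the boundary of $\Omega$, and so also at $u=0$. Finally, $\ln\frac{1}{|b(0)|}=\ln\frac{R}{u_0}\ge\kappa\ln\frac32-\frac{\kappa}{64}\ge\frac{3\kappa}8$.
\end{proof}

\section{Code and Capacity Definitions}\label{sec:defs}

Here we describe three kinds of codes for $\cN:A\to B$ and record two consequences of the definitions. The eavesdropper always holds the entire environment $E^n$.

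\medskip
\noindent\textbf{The secret key generation code:}
Alice prepares a state $\sum_{m=1}^Mq_m\proj m^K\ox\nu_m^{A^n}$ and sends $A^n$ through $\cN^{\ox n}$. Bob measures a POVM $\{\Lambda_m\}$ and stores the outcome in $\hat K$. Call the resulting state $\xi^{K\hat KE^n}$, and let $\bar\Phi^{K\hat K}=\frac1M\sum_m\proj{mm}$. The code has \emph{joint error} $\epsilon$ if
\begin{align}\label{eq:joint}
 P\big(\xi^{K\hat KE^n},\bar\Phi^{K\hat K}\ox\omega^{E^n}\big)\le\epsilon
\end{align}
for some state $\omega$. The largest possible $M$ is denoted by $M^\star(n,\epsilon)$. Private transmission of a uniform message, as in \cite{Wilde,CHT}, is the special case $q_m=1/M$.

\medskip
\noindent\textbf{The private code with separate error and privacy:}
Following \cite{BKH}, a code with $q_m=1/M$ has \emph{error} $\epsilon$ and \emph{privacy} $\delta$ if
\begin{align}\label{eq:separate}
 P\big(\xi^{K\hat K},\bar\Phi^{K\hat K}\big)\le\epsilon,\qquad P\big(\xi^{KE^n},\bar\Phi^K\ox\omega^{E^n}\big)\le\delta
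\end{align}
for some $\omega$. The largest possible $M$ is $M(n,\epsilon,\delta)$. A decoder with a quantum output gives no advantage, because dephasing $\hat K$ leaves $\bar\Phi$ fixed.

\medskip
\noindent\textbf{The entanglement generation code:}
Alice sends the part $A^n$ of a state on $KA^n$, and Bob applies a channel $B^n\to\hat K$. The error is the purified distance of the result from a maximally entangled state $\Phi^{K\hat K}$. The largest $|K|$ possible with error at most $\epsilon$ is $N(n,\epsilon)$. By Uhlmann's theorem, the final state on $K\hat KE^n$ is within $\epsilon$ of some $\Phi\ox\omega$. Measuring $K$ and $\hat K$ therefore gives
\begin{align}\label{eq:NM}
 N(n,\epsilon)\le M^\star(n,\epsilon).
\end{align}

The private capacity is the largest rate $\frac1n\log M$ attainable with vanishing errors. By \cite{Devetak,CWY} it equals
\begin{align}\label{eq:capacity}
 \cP(\cN)=\sup_n\frac1n\sup\big[I(U:B^n)-I(U:E^n)\big],
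\end{align}
where the inner supremum is over finite ensembles of states on $A^n$ with label $U$. It is zero for anti-degradable channels.

The first lemma is a form of the privacy test of \cite{HHHO,WTB}; see also \cite[Lemma 3.1]{Wilde}.

\begin{lemma}\label{lem:test}
Consider a key generation code of size $M$ with decoder $\{\Lambda_m\}$ and joint error $\epsilon$. There are a system $S$ and an operator $\Theta$ on $KSB^n$ such that
\begin{align}\label{eq:test1}
 0\le\Theta\le\sum_m\proj m^K\ox\1^S\ox\Lambda_m,\qquad
 \big\|(\id\ox\cN^{\dg\ox n})(\Theta)\big\|\ge1-\epsilon^2 .
\end{align}
Moreover, if $\{Q_m\}$ is a POVM on any further system and $Q=\sum_m\proj m^K\ox Q_m$, then
\begin{align}\label{eq:test2}
 \|\Theta Q\|\le M^{-1/2}.
\end{align}
\end{lemma}

\begin{proof}
Purify Alice's state by a sufficiently large system $S$. Implement the decoder by the isometry $W=\sum_m\ket m^{\hat K}\ox\big(\ket m\ox\sqrt{\Lambda_m}\big)$ from $B^n$ to $\hat KT$. The resulting vector $\ket\xi$ on $K\hat KSTE^n$ purifies $\xi^{K\hat KE^n}$. By Uhlmann's theorem, its squared overlap with some purification of $\bar\Phi\ox\omega$ is at least $1-\epsilon^2$. That purification has the form $M^{-1/2}\sum_m\ket{mm}\ox U_m\ket\chi$, where $\ket\chi$ purifies $\omega$ and the $U_m$ are unitaries on $ST$. It is fixed by the projector
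\begin{align*}
 \Pi=\frac1M\sum_{m,k}\ket{mm}\!\bra{kk}\ox U_mU_k^\dg\ \le\ \sum_m\proj{mm}\ox\1 .
\end{align*}
Thus $\bra\xi\Pi\ket\xi\ge1-\epsilon^2$, and $\Theta:=W^\dg\Pi W$ satisfies Eq.~\eqref{eq:test1}. Since $\Pi\proj m^K\Pi=\Pi/M$, we have $\Pi Q^2\Pi\le\Pi Q\Pi=\Pi/M$. Eq.~\eqref{eq:test2} now follows from $\Theta Q=W^\dg\Pi QW$.
\end{proof}

The second lemma is the only place where the main theorem uses zero capacity. It combines the standard passage from entropies to their Hessians (see \cite{ZW,Hirche}) with the pretty good measurement (see \cite{BK}).

\begin{lemma}\label{lem:guess}
Let $\cP(\cN_0)=0$, and consider any finite ensemble of inputs to $\cN_0^{\ox n}$. If the receiver can guess its label with probability $p$, then the environment can guess it with probability at least $p^2$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a state with nonzero eigenvalues $\sigma_i$. For a Hermitian $H$ on its support, put $h_\sigma(H)=\sum_{ij}|H_{ij}|^2/\ell_{ij}$ in the eigenbasis of $\sigma$. Here $\ell_{ij}$ is the logarithmic mean of $\sigma_i$ and $\sigma_j$, so
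\begin{align}\label{eq:means}
 \sqrt{\sigma_i\sigma_j}\le\ell_{ij}\le\tfrac12(\sigma_i+\sigma_j).
\end{align}
For traceless $H$, the Holevo information of the equiprobable states $\sigma\pm tH$ is $\frac{t^2}2h_\sigma(H)+o(t^2)$ nats, and $h_\sigma(H+q\sigma)=h_\sigma(H)+q^2$ for real $q$.

Let $\rho_m$ be the input states multiplied by their probabilities $q_m$, and let $\rho=\sum_m\rho_m$. Superscripts $B$ and $Z$ denote images under $\cN_0^{\ox n}$ and its complement. Apply Eq.~\eqref{eq:capacity} to the two inputs $\rho\pm t(\rho_m-q_m\rho)$ and let $t\to0$. This gives $h_{\rho^B}(\rho_m^B)\le h_{\rho^Z}(\rho_m^Z)$ for each $m$. For the receiver's POVM $\{\Lambda_m\}$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:means} now yield
\begin{align*}
 p^2=\Big(\sum_m\Tr\rho^B_m\Lambda_m\Big)^2
 &\le\Big(\sum_mh_{\rho^B}(\rho^B_m)\Big)\Big(\sum_m\Tr\rho^B\Lambda_m^2\Big)\\
 &\le\sum_mh_{\rho^Z}(\rho^Z_m)
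 \le\sum_m\Tr\big[\rho^Z_m(\rho^Z)^{-1/2}\rho^Z_m(\rho^Z)^{-1/2}\big].
\end{align*}
The last expression is the success probability of the pretty good measurement on the environment.
\end{proof}

\section{Strong Converse for the Private Capacity with Joint Error}\label{sec:private}

We now prove the main result. Depolarizing noise is the case $\tau=\1/|A|$, for which part (a) is Eq.~\eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $\cN_0:A\to B$ be a channel with $\cP(\cN_0)=0$. Let $\cR(\rho)=(1-\kappa)\rho+\kappa(\Tr\rho)\tau$, where $0<\kappa\le1$ and $\tau$ is a state on $A$. Then the following bounds hold for $\cN=\cN_0\circ\cR$, for every $\epsilon<1$ and every $n$.
\begin{enumerate}
\item[(a)] If the smallest eigenvalue $\mu$ of $\tau$ is positive, then
\begin{align*}
 \log M^\star(n,\epsilon)\le\frac{16\ln(5/\mu)}{\kappa}\,\log\frac1{1-\epsilon^2}.
\end{align*}
\item[(b)] For arbitrary $\tau$,
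\begin{align*}
 \log M^\star(n,\epsilon)\le\frac{16\ln(5n|A|)}{\kappa}\,\log\frac1{1-\epsilon^2}+\log e .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=1-\kappa$. Until the last step, $\mu\in[0,\frac12]$ is the smallest eigenvalue of $\tau$ and may be zero. Let $V:A\to BZ$ be an isometric extension of $\cN_0$, and define the auxiliary channel $\cZ=\cN_0^c\circ\cR:A\to Z$. For $X\in\cL(B)$ and $Y\in\cL(Z)$, lower case letters denote the operators
\begin{align*}
 x=V^\dg(X\ox\1)V,\qquad y=V^\dg(\1\ox Y)V
\end{align*}
on $A$. Thus $\cN^\dg(X)=\lambda x+\kappa\Tr(\tau x)\1$ and $\cZ^\dg(Y)=\lambda y+\kappa\Tr(\tau y)\1$. For $z,w\in\mathbb C$, define a unital linear map $\cT_{z,w}:\cL(BZ)\to\cL(A)$ by
\begin{align}\label{eq:T}
 \cT_{z,w}(X\ox Y)=\cN^\dg(X)\,\cZ^\dg(Y)+\lambda^2z\big(V^\dg(X\ox Y)V-xy\big)+\lambda^2w\,(yx-xy).
\end{align}
We use these maps to build a polynomial $G(z,w)$ that is large at the origin, small on a real surface, and bounded on a polydisc.

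\medskip\noindent\emph{Step 1: the value at the origin.}
Fix a code of size $M$ and joint error $\epsilon$, and take $\Theta$ from Lemma~\ref{lem:test}. Let $f\ge1-\epsilon^2$ be the largest eigenvalue of $(\id\ox\cN^{\dg\ox n})(\Theta)$, with unit eigenvector $\ket\psi^{KSA^n}$.

Measuring $K$ in the state $\psi$, discarding $S$ and applying $\cR^{\ox n}$ produces an ensemble of inputs to $\cN_0^{\ox n}$. By Eq.~\eqref{eq:test1}, the receiver guesses its label with probability at least $f$. Lemma~\ref{lem:guess} then provides a POVM $\{Q_m\}$ on $Z^n$ such that $Q=\sum_m\proj m^K\ox Q_m$ satisfies $\bra\psi(\id\ox\cZ^{\dg\ox n})(Q)\ket\psi\ge f^2$. Regard $\Theta Q$ as an operator on $KSB^nZ^n$, and set
\begin{align*}
 G(z,w):=\bra\psi\big(\id_{KS}\ox\cT_{z,w}^{\ox n}\big)(\Theta Q)\ket\psi .
\end{align*}
Expanding $\Theta$ and $Q$ into product operators, we find
\begin{align}\label{eq:origin}
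 G(0,0)=\bra\psi(\id\ox\cN^{\dg\ox n})(\Theta)\ (\id\ox\cZ^{\dg\ox n})(Q)\ket\psi\ge f^3\ge(1-\epsilon^2)^3 .
\end{align}

\medskip\noindent\emph{Step 2: a surface on which $G$ is small.}
Let $|w|\le\kappa\mu$ and $z=1-w-\bar w$. Then $z\ge0$ and $\tau':=\kappa\tau-\lambda|w|\1\ge0$. Write $w=|w|e^{i\phi}$ and $O=\1+e^{-i\phi}\mathbb F$. By Eq.~\eqref{eq:swap},
\begin{align*}
 |w|\Tr_2\big[O^\dg(x\ox y)O\big]=|w|\,(x\Tr y+y\Tr x)+\bar w\,xy+w\,yx .
\end{align*}
In Eq.~\eqref{eq:T} the total coefficient of $xy$ is $\lambda^2(1-z-w)=\lambda^2\bar w$. Therefore
\begin{align*}
 \cT_{z,w}(X\ox Y)={}&\lambda^2z\,V^\dg(X\ox Y)V+\lambda^2|w|\Tr_2\big[O^\dg(x\ox y)O\big]\\
 &+\lambda\Tr(\tau'y)\,x+\lambda\Tr(\tau'x)\,y+\kappa^2\Tr(\tau x)\Tr(\tau y)\,\1 .
\end{align*}
The map $X\ox Y\mapsto x\ox y$ is completely positive, hence so is each of these five terms. Being also unital, $\cT_{z,w}$ has $\|\cT_{z,w}\|_{\rm cb}=1$. Eq.~\eqref{eq:test2} gives
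\begin{align}\label{eq:small}
 |G(1-w-\bar w,w)|\le M^{-1/2}\qquad\text{for }|w|\le\kappa\mu .
\end{align}

\medskip\noindent\emph{Step 3: a polydisc on which $G$ is bounded.}
We claim that
\begin{align}\label{eq:bounded}
 |G(z,w)|\le1\qquad\text{for }|z|\le1+\kappa,\quad|w|\le\kappa\mu .
\end{align}
Let $U:A\to BE$ and $U':A\to ZE'$ be isometric extensions of $\cN$ and $\cZ$. Fix an orthonormal basis $\{\ket i\}$ of $A$. For arbitrary tuples $X_i\in\cL(B)$ and $Y_j\in\cL(Z)$, put
\begin{align*}
 \ket{\mathbf x}=\sum_i(X_i\ox\1)U\ket i,\qquad
 \ket{\mathbf y}=\sum_j(Y_j\ox\1)U'\ket j,\qquad
 \Sigma=\sum_{i,j}\bra i\cT_{z,w}(X_i^\dg\ox Y_j)\ket j .
\end{align*}
We first show that $|\Sigma|\le\|\mathbf x\|\,\|\mathbf y\|$. Let $c_i=\Tr\tau x_i$ and $c=\sum_ic_i\ket i$. Center the operators by setting $X_i^\circ=X_i-c_i\1$ and $x_i^\circ=x_i-c_i\1$. Define three vectors and a number,
\begin{align*}
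 a_0=\sum_i\cN^\dg(X_i)\ket i,\quad
 a_1=(\1-VV^\dg)\sum_i(X_i\ox\1)V\ket i,\quad
 a_2=\sum_ix_i^\circ\ket i,\quad
 a_3=\Big(\sum_i\|x_i^\circ\|_2^2\Big)^{1/2}.
\end{align*}
Define $y_j^\circ$ and $b_0,\dots,b_3$ in the same way from the $Y_j$ and $\cZ$. Since $a_0=c+\lambda a_2$,
\begin{align}
 \|\mathbf x\|^2&=\sum_{i,j}\bra i\cN^\dg(X_i^\dg X_j)\ket j\nonumber\\
 &=\lambda\|a_1\|^2+\lambda\|a_2+c\|^2+\kappa\|c\|^2+\kappa\sum_i\Tr\big[\tau V^\dg(X_i^{\circ\dg}X_i^\circ\ox\1)V\big]\nonumber\\
 &\ge\|a_0\|^2+\lambda\|a_1\|^2+\lambda\kappa\|a_2\|^2+\kappa\mu\,a_3^2 .\label{eq:norm}
\end{align}
The last line uses the identity $\lambda\|a_2+c\|^2+\kappa\|c\|^2=\|a_0\|^2+\lambda\kappa\|a_2\|^2$, together with $\tau\ge\mu\1$ and $V^\dg(X_i^{\circ\dg}X_i^\circ\ox\1)V\ge x_i^{\circ\dg}x_i^\circ$. The same inequality holds for $\mathbf y$ and the $b_k$.

Centering does not change the commutator in Eq.~\eqref{eq:T}, so
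\begin{align*}
 \Sigma=\langle a_0|b_0\rangle+\lambda^2z\langle a_1|b_1\rangle-\lambda^2w\langle a_2|b_2\rangle+\lambda^2w\sum_{i,j}\bra iy_j^\circ x_i^{\circ\dg}\ket j .
\end{align*}
The last sum has modulus at most $\sum_{i,j}\|y_j^{\circ\dg}\ket i\|\,\|x_i^{\circ\dg}\ket j\|\le a_3b_3$. On the polydisc we have $\lambda^2|z|\le\lambda$ and $\lambda^2|w|\le\min\{\lambda\kappa,\kappa\mu\}$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:norm} thus give $|\Sigma|\le\|\mathbf x\|\,\|\mathbf y\|$.

It follows that the sesquilinear expression $\Sigma$ depends on the tuples only through $\mathbf x$ and $\mathbf y$, and that $\Sigma=\bra{\mathbf x}C\ket{\mathbf y}$ for an operator $C:ZE'\to BE$ with $\|C\|\le1$. Tuples with a single nonzero entry show that
\begin{align*}
 \cT_{z,w}(X\ox Y)=U^\dg(X\ox\1)\,C\,(Y\ox\1)U' .
\end{align*}
Expanding $\Theta$ and $Q$ into product operators once more, we obtain
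\begin{align*}
 G(z,w)=\bra\psi\,U^{\dg\ox n}\,\Theta\,C^{\ox n}\,Q\,U'^{\ox n}\ket\psi ,
\end{align*}
with identities on the remaining systems understood. Every factor is a contraction, which proves Eq.~\eqref{eq:bounded}.

\medskip\noindent\emph{Step 4: interpolation.}
For part (a), we use a complex curve through the origin that meets the surface of Step~2 in a circle. Let $s=\kappa\mu/4$, let $t>0$ solve $t(1+t)=s^2$, and put $u_0=1+t$. On the domain $\Omega$ of Lemma~\ref{lem:two}, define
\begin{align*}
 w(u)=\frac{tu}{u_0-u}=-t+\frac{s^2}{u_0-u},\qquad z(u)=u-w(u),\qquad g(u)=G\big(z(u),w(u)\big).
\end{align*}
Throughout $\Omega$ we have $|w|\le t+s\le\kappa\mu/2$ and $|z|\le1+\kappa$. Hence $|g|\le1$ by Eq.~\eqref{eq:bounded}. On the inner circle $s^2/(u_0-u)=u_0-\bar u$, so $w=1-\bar u$ and $z=1-w-\bar w$. Hence $|g|\le M^{-1/2}$ there by Eq.~\eqref{eq:small}. Finally, $g(0)=G(0,0)$. Lemma~\ref{lem:two} and Eq.~\eqref{eq:origin} give
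\begin{align*}
 (1-\epsilon^2)^3\le M^{-3\kappa/(16\ln(5/\mu))},
\end{align*}
which is part (a).

For part (b), we may assume $M\ge3$. Let $g(u)=G(u,0)$ and $s=\kappa/(4n|A|)$. By Eq.~\eqref{eq:swap}, the map $X\ox Y\mapsto xy$ has completely bounded norm at most $|A|$. By Step~2, $\|\cT_{1,0}\|_{\rm cb}=1$. So on the circle $|u-1|=s$,
\begin{align*}
 \|\cT_{u,0}\|_{\rm cb}\le1+s(1+|A|)\le1+\frac1{2n},\qquad\text{and hence}\qquad|g(u)|\le\sqrt{e/M}.
\end{align*}
Apply Lemma~\ref{lem:two} with $u_0=1$ and with $1/(n|A|)$ in place of $\mu$. Together with Eqs.~\eqref{eq:origin} and \eqref{eq:bounded}, this gives part (b).
\end{proof}

In the next statement, interior and Lebesgue measure refer to the real affine space of maps $\cL(A)\to\cL(B)$ that preserve Hermiticity and trace.

\begin{corollary}\label{cor:interior}
Let $\cN$ be an interior point of the set of channels $A\to B$ of zero private capacity. Then there is a constant $C_\cN$ such that $M^\star(n,\epsilon)\le(1-\epsilon^2)^{-C_\cN}$ for all $n$ and all $\epsilon<1$. In particular, this holds for almost every anti-degradable channel.
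\end{corollary}

\begin{proof}
Let $\cR$ be depolarizing noise of strength $\kappa<1$. The map $\cN_0=\cN\circ\cR^{-1}$ tends to $\cN$ as $\kappa\to0$. For small $\kappa$ it is therefore a channel of zero private capacity, and Theorem~\ref{thm:main}(a) applies.

The anti-degradable channels form a convex set that contains all entanglement-breaking channels \cite{CRS}, and hence a neighborhood of the completely depolarizing channel. This set thus has positive measure, while its boundary has measure zero.
\end{proof}

Theorem~\ref{thm:main}(a) also covers channels that are not anti-degradable. The qutrit channel
\begin{align}\label{eq:ZW}
 \rho\mapsto\tfrac12\rho+\tfrac14\big((\Tr\rho)\1-\rho^{\mathsf T}\big)
\end{align}
has zero private capacity and is not anti-degradable \cite{ZW}. The anti-degradable channels form a closed set, so this channel stays outside it after sufficiently weak depolarizing noise.

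\section{Strong Converse with Separate Error and Privacy}\label{sec:separate}

We now turn to the criteria of \cite{BKH}, for which no added noise is needed. Call $\cN$ \emph{Fisher dominated} if
\begin{align}\label{eq:dom}
 J\big(\cN^{\ox n}(\nu),\cN^{\ox n}(\Gamma)\big)\le J\big((\cN^c)^{\ox n}(\nu),(\cN^c)^{\ox n}(\Gamma)\big)
\end{align}
for all $n$, all states $\nu$ on $A^n$, and all traceless Hermitian $\Gamma$ supported in the support of $\nu$. Anti-degradable channels have this property by data processing.

The channel in Eq.~\eqref{eq:ZW} has it too, so the class is strictly larger. Indeed, Ref.~\cite{ZW} gives a linear map from receiver observables to environment observables that preserves means and does not increase variances, in the presence of any reference system. Applying it to one channel use at a time in Eq.~\eqref{eq:J} yields Eq.~\eqref{eq:dom}.

\begin{theorem}\label{thm:separate}
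Let $\epsilon^2+\delta^2<1$, and put $\alpha=\sin^{-1}\epsilon$ and $\beta=\sin^{-1}\delta$. The following hold for every $n$.
\begin{enumerate}
\item[(a)] If $\cP(\cN)=0$, then $\log M(n,\epsilon,\delta)\le2/(1-\epsilon^2-\delta^2)$.
\item[(b)] If $\cN$ is Fisher dominated, then $M(n,\epsilon,\delta)\le1/\cos^2(\alpha+\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a code with inputs $\nu_1,\dots,\nu_M$. By Eq.~\eqref{eq:separate}, Bob decodes correctly with probability $p\ge\cos^2\alpha$. The environment states $\sigma_m$ satisfy $\frac1M\sum_mF(\sigma_m,\omega)\ge\cos\beta$. By Uhlmann's theorem, there are purifications $\ket\chi$ of $\omega$ and $\ket{\psi_m}$ of $\sigma_m$ with nonnegative overlaps and
\begin{align}\label{eq:overlap}
 \frac1M\sum_m\langle\chi|\psi_m\rangle\ge\cos\beta .
\end{align}

(a) The state $\bar\psi=\frac1M\sum_m\proj{\psi_m}$ has rank at most $M$, and it has weight at most $\delta^2$ outside $\ket\chi$. Pinching by $\proj\chi$ does not lower its entropy, so $I(K:E^n)\le S(\bar\psi)\le1+\delta^2\log M$. Fano's inequality gives $I(K:B^n)\ge(1-\epsilon^2)\log M-1$. The claim follows from Eq.~\eqref{eq:capacity}.

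(b) Suppose that the bound fails. Then $M\ge2$ and $\theta:=\cos^{-1}(M^{-1/2})>\alpha+\beta$. Define $\beta'$ by $\cos\beta'=\|\frac1M\sum_m\ket{\psi_m}\|$, so that $0\le\beta'\le\beta$ by Eq.~\eqref{eq:overlap}. Put
\begin{align*}
 a=\cos(\theta-\beta'),\qquad b=\frac{\sin(\theta-\beta')}{\sqrt{M-1}},\qquad\ket{\varphi_m}=a\ket m+b\sum_{k\ne m}\ket k .
\end{align*}
Then $a\ge b>0$ and $a^2<\cos^2\alpha\le p$. Define a probability vector $r$ by $r_1=r_2=u$ and $r_m=v$ for $m\ge3$, where
\begin{align*}
 v=\frac{a-b}{M(a+b)},\qquad u=v+\frac b{a+b}>0 .
\end{align*}
For each permutation $\varsigma$ of the messages, apply Eq.~\eqref{eq:dom} to $\nu=\sum_mr_m\nu_{\varsigma(m)}$ and $\Gamma=\nu_{\varsigma(1)}-\nu_{\varsigma(2)}$. Let $J_B\le J_E$ be the averages of the two sides over $\varsigma$. We regard $\varsigma$ as a classical flag.

Bob can decode, undo $\varsigma$ and then discard it. This turns $m$ into the output of the $M$-ary symmetric channel with success probability $p$. Hence
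\begin{align*}
 J_B\ge j(t_B),\qquad\text{where}\quad t_B=\frac{Mp-1}{M-1},\quad j(t)=\frac{2t^2}{tu+(1-t)/M}.
\end{align*}

The flagged environment states are the images, under one channel, of the unit vectors $(M!)^{-1/2}\sum_\varsigma\ket\varsigma\ket{\psi_{\varsigma(m)}}$. Any two distinct vectors of this family have the same inner product, and their average has norm $\cos\beta'$. The same is true of the unit vectors $\ket{\varphi_m}$, because $(a+(M-1)b)/\sqrt M=\cos\beta'$. The two families thus have the same Gram matrix, and data processing gives
\begin{align*}
 J_E\le J(\rho,\Delta),\qquad\text{where}\quad\rho=\sum_mr_m\proj{\varphi_m},\quad\Delta=\proj{\varphi_1}-\proj{\varphi_2}.
\end{align*}
To evaluate this, let $c=a-b$, $\ket{\mathbf 1}=\sum_k\ket k$, $D=\proj1-\proj2$ and $H=D\proj{\mathbf 1}+\proj{\mathbf 1}D$. From $\ket{\varphi_m}=c\ket m+b\ket{\mathbf 1}$ we compute
\begin{align*}
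 \Delta=c\,(cD+bH),\qquad D\rho+\rho D=2\big(cu+b(u-v)\big)\,cD+\big(c(u+v)+b\big)\,bH .
\end{align*}
Our choice $(a+b)(u-v)=b$ makes the coefficients of $cD$ and $bH$ in the second expression equal and positive. So $2\Delta=L\rho+\rho L$ for a real multiple $L$ of $D$. Put $t_E=a^2-b^2=\frac{Ma^2-1}{M-1}$. Then $\Delta_{11}=-\Delta_{22}=t_E$ and $\rho_{11}=t_Eu+(1-t_E)/M$. It follows that $L=(t_E/\rho_{11})D$ and $J(\rho,\Delta)=j(t_E)$.

The function $j$ is strictly increasing on $[0,1]$, and $0\le t_E<t_B\le1$. This contradicts $J_B\le J_E$.
\end{proof}

\begin{remark*}
For every non-constant channel, the constant in (b) is optimal. Let $\epsilon>0$ and $M<1/\cos^2(\alpha+\beta)$, and set $\alpha_0=\max\{0,\theta-\beta\}<\alpha$ with $\theta$ as above. Alice keeps her message with probability $\cos^2\alpha_0$ and otherwise replaces it by a uniformly random different one. She sends the result with a classical code of vanishing maximal error. The error tends to $\sin\alpha_0<\epsilon$, and by data processing the privacy is at most $\sin(\theta-\alpha_0)\le\delta$.

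If instead $\epsilon^2+\delta^2>1$, she sends the true message with probability $\delta^2$ and an independent uniform one otherwise. This meets Eq.~\eqref{eq:separate} for any $M$ once $n$ is large.
\end{remark*}

\section{Strong Converse for the Quantum Capacity}\label{sec:quantum}

Finally, we apply the main theorem to entanglement generation. Quantum codes will also show how close our bounds are to optimal.

\begin{theorem}\label{thm:quantum}
Let $\cN$ be a channel of zero private capacity preceded by depolarizing noise of strength $\kappa\in(0,1]$ on its input $A$. Then, for every $\epsilon<1$ and every $n$,
\begin{align*}
 \log N(n,\epsilon)\le\frac{16\ln(5|A|)}{\kappa}\,\log\frac1{1-\epsilon^2}.
\end{align*}
\end{theorem}

\begin{proof}
Combine Eq.~\eqref{eq:NM} with Theorem~\ref{thm:main}(a).
\end{proof}

For example, the qubit depolarizing channel is anti-degradable at total Pauli error probability $q=\frac14$. The theorem therefore applies to it for all $\frac14<q\le\frac34$, with $\kappa=2q-\frac12$.

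\begin{proposition}\label{prop:optimal}
\begin{enumerate}
\item[(a)] Let $\cN$ be an erasure channel with erasure probability $\frac12<p<1$, and let $0<1-\epsilon^2\le(1-p)^2$. Then $\log N(n,\epsilon)$ and $\log M^\star(n,\epsilon)$ are both $\Theta(\log n)$.
\item[(b)] Let $\kappa>0$ be sufficiently small, let $k=\lfloor1/\kappa\rfloor$, and let $|A|\ge k^2$ be prime. Let $\cN$ be the erasure channel with $p=\frac12$, preceded by depolarizing noise of strength $\kappa$. Then, for every integer $l\ge1$ and $1-\epsilon^2=1000^{-l}$,
\begin{align*}
 \log N(lk^2,\epsilon)\ge\frac{k\ln|A|}{\ln1000}\,\log\frac1{1-\epsilon^2}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For the upper bound, add a vector $\ket\perp$ to the input space. Let $\cN_0$ first measure whether the input is $\ket\perp$. If so, it outputs the erasure flag, and otherwise it erases with probability $\frac12$. This channel is anti-degradable. With $\tau=\proj\perp$ and $\kappa=2p-1$, the restriction of $\cN_0\circ\cR$ to the original inputs is $\cN$. Theorem~\ref{thm:main}(b) gives $\log M^\star=O(\log n)$.

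For the lower bound we use a single-excitation code, related to those of \cite{Faist,ZW}. For $m=1,\dots,n$, encode $\ket m$ as the string with $\ket1$ in position $m$ and $\ket0$ elsewhere. Bob knows the set $I$ of unerased positions, and he maps a single excitation at $m\in I$ back to $\ket m$. Given $I$, one Kraus operator of the whole process is the projector onto the span of $\{\ket m:m\in I\}$. The squared fidelity with $\Phi$ is thus at least $\mathbb E\,(|I|/n)^2\ge(1-p)^2$. Hence $N(n,\epsilon)\ge n$, and Eq.~\eqref{eq:NM} completes the proof.

(b) For a prime $|A|\ge k^2\geq3$, there is a quantum MDS code that encodes $k$ systems of dimension $|A|$ into $k^2$ such systems, with distance $\frac12(k^2-k)+1$ \cite{GBR}. It corrects $n_1$ erasures together with $n_2$ errors whenever $k^2-2n_1-4n_2\ge k$.

For our channel, the left side is a sum of $k^2$ independent variables taking the values $1,-1,-3$ with probabilities $\frac{1-\kappa}2,\frac12,\frac\kappa2$. Each has mean $-2\kappa$, and its variance tends to $1$ as $\kappa\to0$. By the central limit theorem, the probability of the inequality tends to the standard normal tail at $3$, which exceeds $10^{-3}$. Using $l$ independent blocks gives $lk\log|A|$ ebits with squared fidelity at least $1000^{-l}$.
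\end{proof}

Part (a) shows that the full rank assumption in Theorem~\ref{thm:main}(a) cannot be dropped, and that the order $\log n$ in Theorem~\ref{thm:main}(b) is attained. Part (b) shows that the prefactor in Eq.~\eqref{eq:intro} cannot be improved by more than a universal factor in that regime.

\section{Discussion}\label{sec:discussion}

Once a channel has zero private capacity, arbitrarily weak depolarizing noise on its input caps the total amount of key and entanglement at every joint error below $1$. For almost every anti-degradable channel, this extends the blocklength-independent bounds of \cite{BKH} to the whole error range of \cite{Kondra,Wilde,CHT}.

We have not classified the channels on the boundary of the zero-capacity set. Theorem~\ref{thm:separate}(a) applies to all of them, but under the joint error some have bounded codes and others do not. It would also be interesting to know whether Theorem~\ref{thm:quantum} remains true when only the quantum capacity of the underlying channel is assumed to vanish. Our proof uses zero private capacity through Lemma~\ref{lem:guess}.

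\end{document}
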